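\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Half the Discount Rate: Horizon Truncation and Equilibrium Dynamics in Monotone Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carmona, Tangpi and Zhang proved that stopping a monotone mean field game with discount rate $\lambda$ at time $T$ changes its solution on a fixed time interval by $O(e^{-\lambda T/2})$. Without interaction, every exponent below $\lambda$ is valid. We ask whether the missing half is really lost. We consider bounded, separated, possibly non Markovian games with a strongly concave control reward. If the coupling is monotone and $K$-Lipschitz in total variation, the best exponent valid for the whole class exceeds $\lambda/2$ by a quantity of exact order $K^{-1}$ as $K\to\infty$. For potential games the order is $K^{-1/2}$. Without the Lipschitz condition, the exponent of a single game can equal $\lambda/2$. The same threshold governs the long time behavior. A smooth flow on a compact set has a bi-Lipschitz embedding into the equilibrium dynamics of a Lipschitz game of this class if and only if its expansion rate is less than $\lambda/2$. One planar diffusion, controlled in one coordinate, suffices for all these embeddings. In particular, for every $\lambda>0$ there are strictly monotone potential games with periodic or chaotic solutions.
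\end{abstract}

\tableofcontents

\section{Introduction}
Mean field games, which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria in large populations of small players. Their probabilistic theory is presented in Carmona and Delarue \cite{CD}. This paper concerns games played over an infinite horizon with a discount rate $\lambda>0$, and asks how far into the future their solutions look.

\subsection{Generalities on long horizons in discounted games}
A common way to compute an infinite horizon game is to stop it at a large time $T$. For a single player with a strongly concave reward, the resulting error on a fixed time interval is $O(e^{-rT})$ for every $r<\lambda$. In a game, the error has a second way to travel. Decisions taken shortly before $T$ move the population, earlier decisions anticipate this move, and so on back to time zero.

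Carmona, Tangpi and Zhang \cite[Theorem 2.17, Corollary 2.18]{CTZ} proved that, under a weak form of Lasry--Lions monotonicity, the error in total variation is $O(e^{-\lambda T/2})$. Their result holds for every $\lambda$ and needs no Markovian or ergodic structure. However, for a given accuracy it asks for twice the horizon that a single player needs. The factor $1/2$ enters through Pinsker's inequality, so one may suspect that it is an artifact of the proof. Our question is the following.
\begin{center}
\emph{Can a monotone population really look twice as far ahead as its members?}
\end{center}

The other results that we know on long horizons use more structure. Cardaliaguet and Porretta \cite{CP} and Cirant and Porretta \cite{CiP} prove exponential convergence to the invariant solution for monotone or mildly non monotone games on the torus with a small discount rate. Cirant and De Bernardi \cite{CDB} obtain local turnpike estimates for quadratic Hamiltonians. Yan, Ayd{\i}n and Ba\c{s}ar \cite{YAB} bound the truncation error of regularized games under a contraction condition. H\"ofer \cite{Ho} finds a Lyapunov functional for a class of discounted potential games on the torus, and deduces convergence when the stationary solution is unique. We are not aware of an improvement of the exponent $\lambda/2$ for general monotone games, or of a lower bound. Whether solutions converge to invariant ones in the framework of \cite{CTZ} is left open there, and this turns out to be closely related to our question.

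\subsection{Framework of the paper}
We use the weak formulation of Carmona and Lacker \cite{CL}, as extended to the infinite horizon in \cite{CTZ}. The coefficients are bounded, the drift does not depend on the population, and the reward is the sum of a coupling and a strongly concave function of the action. The upper bounds allow path dependent coefficients that are only measurable in the state.

The examples are built on one smooth ergodic diffusion in the plane, with noise in both coordinates and control in the first. This is permitted in \cite{CTZ}, and it matters for our constructions. We do not prove lower bounds for Hamiltonians that are uniformly convex in every direction of the gradient.

\subsection{Summary of the results}
Within this framework we prove the following.
\begin{itemize}
\item If the coupling is Lipschitz in total variation, the exponent $\lambda/2$ can always be improved, by an explicit amount.
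\item No improvement holds for all games at once. For monotone couplings with a large Lipschitz constant $K$, the best uniform gain has order $K^{-1}$, and order $K^{-1/2}$ for potential games.
\item The smooth flows on compact sets that occur as equilibrium dynamics of Lipschitz monotone games, up to bi-Lipschitz conjugacy, are exactly those with expansion rate less than $\lambda/2$.
\end{itemize}

\subsubsection{Truncation rates}
The upper bound, Theorem \ref{thm:upper}, starts from the probabilistic Lasry--Lions identity of \cite{CTZ}. We integrate it against a weight $e^{-2rt}$ with $2r\ne\lambda$ and absorb the resulting defect. Exponential weights of this kind are familiar from sensitivity analysis in optimal control, see Gr\"une, Schaller and Schiela \cite{GSS}. For potential games we also use the cocoercivity of Baillon and Haddad \cite{BH}. A similar contrast between $K^{-1}$ and $K^{-1/2}$ appears in the decay of inverses of band matrices \cite{DMS}.

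For the lower bound, Theorem \ref{thm:lower}, we construct a game whose adjoint linearization has a mode growing like $e^{\gamma t}$, with $\gamma$ just below $\lambda/2$. Pairing this mode with the nonlinear finite horizon solution shows that the error is at least of order $e^{-(\lambda-\gamma)T}$. The symmetry $\gamma\leftrightarrow\lambda-\gamma$ is classical for linearized growth models, see Kurz \cite{Ku}.

\subsubsection{Equilibrium dynamics and invariant games}
Theorem \ref{thm:flows} is a mean field counterpart of the indeterminacy theorem of Boldrin and Montrucchio \cite{BM} for concave growth models. We refer to Sorger \cite{So} for continuous time. Mitra and Sorger \cite{MS} rationalize a Lipschitz map when the discount factor is below the inverse square of its Lipschitz constant, which is the discrete analogue of our threshold. From this literature we borrow the idea of choosing the value function first and the reward afterwards.

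In those works one may choose the reward as a joint function of the state and its velocity. Here the state is a probability law that obeys a Fokker--Planck equation, the control cost is fixed, and only the coupling is at our disposal. We use the fact that a function of the uncontrolled coordinate can be added to the value function without changing the optimal action. This is a population dependent form of reward shaping \cite{NHR}. It produces as much monotonicity as we need, provided that orbits separate at a rate below $\lambda/2$. It follows that solutions in the framework of \cite{CTZ} need not converge to an invariant solution, whatever the discount rate.

Section \ref{sec:prelim} contains the setting and the statements, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:steer} prepares the planar model. It is used for the lower bounds in Section \ref{sec:lower} and for the equilibrium dynamics in Section \ref{sec:flows}. Two facts from convex analysis are proved in the appendix.

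\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Notation}
Let $\mathcal C=C([0,\infty);\R^d)$, and let $\mathcal P(E)$ be the set of Borel probability measures on $E$. We identify densities with measures and write $\langle g,\nu\rangle=\int g\,d\nu$ and $\|\nu\|=\sup_{|g|\le1}\langle g,\nu\rangle$. Relative entropy is denoted by $\mathcal H$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives.

If $\mu$ is a law of paths, $\mu_t$ is its marginal at time $t$. Given two such laws, we restrict them to $[0,t]$ and write $\|\mu-\mu'\|_t$ for the norm of their difference and $\mathcal J_t(\mu,\mu')$ for the sum of their two relative entropies. Pinsker's inequality gives $\|\mu-\mu'\|_t^2\le\mathcal J_t(\mu,\mu')$.

\subsection{Probabilistic setup}
We work on the canonical space of a Wiener process $W$ and an independent initial condition $\xi$ of law $\upsilon$, with the locally completed filtration $(\mathcal F_t)$ of \cite{CTZ}. The matrix $\sigma(t,x)$ is invertible, and we assume that
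\[
dX_t=\sigma(t,X)\,dW_t,\qquad X_0=\xi,
\]
has a unique strong solution for every initial law. All coefficients are progressively measurable functions of $(t,x)\in[0,\infty)\times\mathcal C$.

The action set $A$ is a compact convex subset of an inner product space. A control is a progressively measurable $A$-valued process. Given a drift $b(t,x,a)$, we put $\theta=\sigma^{-1}b$. The measure $\mathbb P^\alpha$ is defined on each $\mathcal F_t$ by taking as density the stochastic exponential of $\int\theta(s,X,\alpha_s)\cdot dW_s$. Under it, $X$ has drift $b(t,X,\alpha_t)$.

\subsection{Discounted mean field games}
The running reward is the sum of a coupling $f(t,x,\mu)$ and a control reward $\ell(t,x,a)$.

\begin{definition}
A solution on the horizon $T\in(0,\infty]$ is a pair $(\mu,\alpha)$ such that $\mu$ is the law of $X$ up to time $T$ under $\mathbb P^\alpha$, and $\alpha$ maximizes
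\[
\beta\mapsto\E^{\beta}\Big[\int_0^Te^{-\lambda t}\big(f(t,X,\mu)+\ell(t,X,\beta_t)\big)\,dt\Big].
\]
We write $\mu^T$ for the law of a solution on a finite horizon $T$. An initial law $\upsilon$ is an invariant solution if there is an infinite horizon solution with $\mu_t=\upsilon$ for all $t$.
\end{definition}

\begin{assumption}[Standing assumptions]\label{as:stand}\leavevmode
\begin{itemize}
\item[(i)] The function $\theta$ is bounded and $L$-Lipschitz in $a$, and $|f|+|\ell|\le M$.
\item[(ii)] The coupling $f(t,x,\mu)$ depends on $\mu$ only through its restriction to $[0,t]$.
\item[(iii)] For some $m>0$ and all $t,x,z$, the function $h(t,x,z,a)=\ell(t,x,a)+z\cdot\theta(t,x,a)$ is continuous and $m$-strongly concave in $a$. We put $\eta=m/L^2$.
\item[(iv)] There is $\delta\in[0,\eta\lambda)$ such that, for all $t,\mu,\mu'$,
\[
\langle f(t,\cdot,\mu)-f(t,\cdot,\mu'),\mu-\mu'\rangle\le\delta\,\mathcal J_t(\mu,\mu').
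\]
\end{itemize}
\end{assumption}
The case $\delta=0$ is Lasry--Lions monotonicity, and we then call the game \emph{monotone}. These are the hypotheses of \cite[Theorem 2.17]{CTZ}, except that $\delta<\eta\lambda/2$ is required there. That theorem also allows a term of the reward that involves neither the player's state nor her action. We omit it, since it does not affect the solutions.

We use two known facts. First, let $H=\max_{a\in A}h$ and fix $\mu$ and a horizon $T$. The equation
\begin{equation}\label{eq:bsde}
dY_t=\big(\lambda Y_t-f(t,X,\mu)-H(t,X,Z_t)\big)\,dt+Z_t\cdot dW_t,\qquad Y_T=0\ \text{ if }T<\infty,
\end{equation}
has a unique solution with $Y$ bounded and $Z$ square integrable on bounded intervals. One has $|Y|\le M/\lambda$, and a control is optimal if and only if it maximizes $h(t,X,Z_t,\cdot)$ almost everywhere. This is \cite[Proposition 3.1]{CTZ} for $T=\infty$ and is classical for $T<\infty$.

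Second, if $f(t,x,\cdot)$ is also sequentially continuous for setwise convergence of laws on $[0,t]$, then a solution exists on every horizon \cite[Theorems 2.6 and 2.15]{CTZ}. Uniqueness is recovered in Remark \ref{rem:half} below.

\subsection{Main results}

\subsubsection{Upper bounds}
\begin{assumption}[Lipschitz coupling]\label{as:lip}
For all $t,x,\mu,\mu'$, we have
\[
|f(t,x,\mu)-f(t,x,\mu')|\le K\|\mu-\mu'\|_t.
\]
\end{assumption}
We call the game \emph{potential} if there is a function $P$ such that, for all $t,\mu,\mu'$,
\[
P(t,\mu')-P(t,\mu)=\int_0^1\big\langle f(t,\cdot,\mu+s(\mu'-\mu)),\mu'-\mu\big\rangle\,ds.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:stand} and \ref{as:lip} hold. Let $r\in(0,\lambda)$, put $\kappa=|2r-\lambda|/(\lambda-r)$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $K\kappa+\delta<2\eta r$;
\item[(b)] the game is monotone and potential, and $K\kappa^2<8\eta r$.
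\end{itemize}
Then there is a constant $C$, depending only on $r,\lambda,\eta,\delta,K$, with the following properties.
\begin{itemize}
\item[(i)] Solutions on the horizons $T$ and $\infty$ with the same initial law satisfy
\[
\|\mu^T-\mu\|_t^2\le\mathcal J_t(\mu^T,\mu)\le CM^2e^{-2r(T-t)},\qquad 0\le t\le T.
\]
\item[(ii)] If the game is monotone, infinite horizon solutions with initial laws $\upsilon,\upsilon'$ satisfy
\[
\|\mu-\mu'\|_t\le Ce^{rt}\|\upsilon-\upsilon'\|,\qquad t\ge0.
\]
\end{itemize}
\end{theorem}
Condition (a) holds on an open interval around $\lambda/2$. We can therefore take $r>\lambda/2$ in (i) and $r<\lambda/2$ in (ii). For a monotone game, (a) reads
\[
|2r-\lambda|<\sqrt{\lambda^2+(K/\eta)^2}-K/\eta .
\]
For $K=0$ this allows every $r\in(0,\lambda)$, which is the single player rate.

\subsubsection{Lower bounds}
The \emph{planar model} is given by $d=2$, $\sigma=I$, $A=[-1,1]$ and
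\begin{equation}\label{eq:model}
b(t,x,a)=b^0(x_t)+(a,0),\qquad b^0(x)=-\frac{2x}{\sqrt{1+|x|^2}}\quad(x\in\R^2).
\end{equation}
Its uncontrolled generator $\cL=\frac12\Delta+b^0\cdot\nabla$ has the invariant probability density $\pi\propto\exp(-4\sqrt{1+|x|^2})$. The model satisfies the drift condition used for invariant games in \cite[Assumption 2.20]{CTZ}. A \emph{planar game} has these dynamics and time homogeneous rewards $f(x_t,\mu_t)$ and $\ell(x_t,a)$ that are $C_b^\infty$ in the state.

\begin{theorem}\label{thm:lower}
For every $\lambda>0$ there is a constant $C_\lambda$ with the following property. For each $r\in(\lambda/2,\lambda)$ there are two monotone planar games, satisfying Assumptions \ref{as:stand} and \ref{as:lip} with $m=L=1$, such that:
\begin{itemize}
\item[(i)] the first has $K\le C_\lambda(2r-\lambda)^{-1}$;
\item[(ii)] the second is potential and has $K\le C_\lambda(2r-\lambda)^{-2}$;
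\item[(iii)] in both, $\pi$ is an invariant solution, and the finite horizon solutions started from $\pi$ satisfy
\[
\liminf_{T\to\infty}\ e^{rT}\sup_{s\le t}\|\mu_s^T-\pi\|>0\qquad\text{for every }t>0.
\]
\end{itemize}
\end{theorem}

To compare the two theorems, fix $\lambda$ and normalize $m=L=1$. Consider all monotone games that satisfy Assumptions \ref{as:stand} and \ref{as:lip} with constant $K$ and have a solution on every horizon. Let $r^*(K)$ be the supremum of the $r$ such that $\|\mu^T-\mu\|_1=O(e^{-rT})$ in each of these games. The implied constant may depend on the game. Define $r^*_{\rm pot}(K)$ in the same way using only potential games.

\begin{corollary}\label{cor:order}
There are constants $c,C,K_0>0$, depending only on $\lambda$, such that for $K\ge K_0$,
\[
\frac cK\le r^*(K)-\frac\lambda2\le\frac CK
\qquad\text{and}\qquad
\frac c{\sqrt K}\le r^*_{\rm pot}(K)-\frac\lambda2\le\frac C{\sqrt K}.
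\]
\end{corollary}
Thus the exponent $\lambda/2$ in \cite[Corollary 2.18]{CTZ} cannot be replaced by any larger number, even for smooth Markovian potential games. If Assumption \ref{as:lip} is dropped, it is attained by one game, whose rewards also depend on the initial position.

\begin{proposition}\label{prop:end}
For every $\lambda>0$ there is a monotone game satisfying Assumption \ref{as:stand}, with a solution on every horizon, such that
\[
\lim_{T\to\infty}\frac1T\log\|\mu^T-\mu\|_t=-\frac\lambda2\qquad\text{for every }t>0.
\]
\end{proposition}

\subsubsection{Equilibrium dynamics}
Let $V$ be a smooth vector field on $\R^n$ with flow $\phi_t$. Let $\Lambda\subset\R^n$ be a compact set with at least two points, such that $\phi_t(\Lambda)\subset\Lambda$ for all $t\ge0$. We define the \emph{expansion rate}
\[
\chi=\limsup_{t\to\infty}\frac1t\log\operatorname{Lip}(\phi_t|_\Lambda).
\]

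\begin{definition}
A game realizes $(\Lambda,\phi)$ if there is a map $y\mapsto\pi^y$ from $\Lambda$ to $\mathcal P(\R^d)$, bi-Lipschitz for $\|\cdot\|$, with the following property. For every $y\in\Lambda$, the infinite horizon game with initial law $\pi^y$ has a solution with $\mu_t=\pi^{\phi_t(y)}$ for all $t\ge0$.
\end{definition}

\begin{theorem}\label{thm:flows}
For every $\lambda>0$, the following are equivalent.
\begin{itemize}
\item[(i)] Some monotone game satisfying Assumptions \ref{as:stand} and \ref{as:lip} realizes $(\Lambda,\phi)$.
\item[(ii)] $\chi<\lambda/2$.
\item[(iii)] $(\Lambda,\phi)$ is realized by a planar potential game with $\ell=-a^2/2$, whose coupling is bounded, Lipschitz in the law for the bounded Lipschitz metric uniformly in the state, and strictly monotone:
\[
\langle f(\cdot,p)-f(\cdot,p'),p-p'\rangle<0\qquad\text{for }p\ne p'\text{ in }\mathcal P(\R^2).
\]
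\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:cycles}
For every $\lambda>0$, each of the following occurs in some game of the type described in Theorem \ref{thm:flows}(iii):
\begin{itemize}
\item[(i)] a continuum of invariant solutions;
\item[(ii)] a solution whose marginals are periodic, with any prescribed minimal period;
\item[(iii)] a compact invariant set of laws on which the equilibrium dynamics has positive topological entropy.
\end{itemize}
\end{corollary}
These games satisfy the hypotheses of both the uniqueness theorem and the invariant existence theorem of \cite[Theorems 2.10 and 2.21]{CTZ}. Those hypotheses therefore imply neither uniqueness of the invariant solution nor convergence to one. The coupling depends on $\lambda$, and we do not claim that the embedded set attracts other initial laws.

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Comparison of two solutions}
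Fix $T<\infty$ and two solutions $(\mu,\alpha)$ and $(\mu',\alpha')$ with horizons in $[T,\infty]$ and initial laws $\upsilon,\upsilon'$. If $\delta>0$, we suppose that $\upsilon=\upsilon'$.

We solve the two equations \eqref{eq:bsde} under the reference measure with initial law $(\upsilon+\upsilon')/2$, and call the solutions $(Y,Z)$ and $(Y',Z')$. Both $\upsilon$ and $\upsilon'$ have bounded densities with respect to this law, so these processes also solve the equations for the original initial laws. We may thus take $\alpha$ and $\alpha'$ to be the maximizers of $h$ at $Z$ and $Z'$.

Let $\E$ and $\E'$ be the expectations under the two controlled measures, started from $\upsilon$ and $\upsilon'$ respectively. Let $N(t)$ be the norm of the difference of these measures on $\mathcal F_t$, so that $N(0)=\|\upsilon-\upsilon'\|$. For $t\le T$, put $\Delta f_t=f(t,X,\mu)-f(t,X,\mu')$ and
\begin{align*}
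J(t)&=\tfrac12(\E+\E')\Big[\int_0^t|\theta(s,X,\alpha_s)-\theta(s,X,\alpha_s')|^2ds\Big],\\
D(t)&=-(\E-\E')[\Delta f_t],\qquad \Xi(t)=(\E-\E')[Y_t-Y_t'].
\end{align*}
Let $\varphi=KN$ in case (a) of Theorem \ref{thm:upper}, and $\varphi=\sqrt{KD}$ in case (b). Since $D\le KN^2$, we have $\varphi\le KN$ in both cases. Finally, let $G=\|Y_T-Y_T'\|_\infty\le2M/\lambda$ and
\[
w(t)=Ge^{-\lambda(T-t)}+\int_t^Te^{-\lambda(s-t)}\varphi(s)\,ds.
\]

\begin{lemma}\label{lem:comp}
The following hold on $[0,T]$.
\begin{itemize}
\item[(i)] $\|\mu-\mu'\|_t\le N(t)\le N(0)+\sqrt{J(t)}$ and $D\ge-\delta J$. If $\upsilon=\upsilon'$, then $\mathcal J_t(\mu,\mu')\le J(t)$.
\item[(ii)] $\Xi$ is absolutely continuous, and $\dot\Xi\ge\lambda\Xi+D+\eta\dot J$ almost everywhere.
\item[(iii)] $|\Xi|\le Nw$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $\upsilon=\upsilon'$, Girsanov's theorem shows that $J(t)$ is the sum of the two relative entropies of the controlled measures on $\mathcal F_t$. Entropy and total variation decrease when we pass to the law of $X$. The claims then follow from Pinsker's inequality and Assumption \ref{as:stand}(iv).

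If $\upsilon\ne\upsilon'$, then $\delta=0$ and $D\ge0$. Split off the common part $\upsilon\wedge\upsilon'$ of the initial laws. Its mass is at most one, so by the previous case it contributes at most $\sqrt{J(t)}$ to $N(t)$. The two remaining parts have total mass $N(0)$.

(ii) For a control $\beta$, let $\Gamma_t(\beta)=H(t,X,Z_t)-h(t,X,Z_t,\beta_t)$, and define $\Gamma_t'(\beta)$ in the same way with $Z'$. Then $\Gamma(\alpha)=\Gamma'(\alpha')=0$. By strong concavity on the convex set $A$, both $\Gamma_t(\alpha')$ and $\Gamma_t'(\alpha)$ are at least
\[
\frac m2|\alpha_t-\alpha_t'|^2\ge\frac\eta2|\theta(t,X,\alpha_t)-\theta(t,X,\alpha_t')|^2 .
\]
Under $\mathbb P^\beta$, the drift of $Y-Y'$ is $\lambda(Y-Y')-\Delta f-\Gamma(\beta)+\Gamma'(\beta)$. Its local martingale part is a martingale by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, because $Z$, $Z'$ and the density are square integrable. Taking $\beta=\alpha$ and $\beta=\alpha'$ and subtracting gives
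\[
\dot\Xi=\lambda\Xi+D+\E[\Gamma'(\alpha)]+\E'[\Gamma(\alpha')]\ge\lambda\Xi+D+\eta\dot J .
\]

(iii) Since $H$ is Lipschitz in $z$, we can write $H(t,X,Z_t)-H(t,X,Z_t')=\vartheta_t\cdot(Z_t-Z_t')$ with $\vartheta$ bounded. Under the corresponding Girsanov transform of the reference measure,
\[
Y_t-Y_t'=\widetilde\E\Big[e^{-\lambda(T-t)}(Y_T-Y_T')+\int_t^Te^{-\lambda(s-t)}\Delta f_s\,ds\ \Big|\ \mathcal F_t\Big].
\]
Any two values of $\Delta f_s$ differ by at most $2\varphi(s)$. This follows from Assumption \ref{as:lip} in case (a), and from Lemma \ref{lem:coco} in case (b). Hence $Y_t-Y_t'$ lies almost surely within $w(t)$ of a deterministic constant, and constants do not contribute to $\Xi(t)$.
\end{proof}

\subsection{The weighted estimate}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $|\cdot|_r$ for the norm of $L^2([0,T],e^{-2rt}dt)$, and put
\[
I=\int_0^Te^{-2rt}\dot J\,dt,\qquad S=N(0)+\sqrt I,\qquad B=N(0)+Ge^{-rT}.
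\]
Below, $C$ depends only on $r,\lambda,\eta,\delta,K$. Since $\dot J\ge0$, we have $e^{-2rt}J(t)\le I$. Integration by parts gives $2r|\sqrt J|_r^2\le I$. By Lemma \ref{lem:comp}(i),
\begin{equation}\label{eq:N}
e^{-rt}N(t)\le S,\qquad |N|_r\le\frac S{\sqrt{2r}}.
\end{equation}
Next, observe that
\[
e^{-rt}w(t)=Ge^{-rT}e^{-(\lambda-r)(T-t)}+\int_t^Te^{-(\lambda-r)(s-t)}e^{-rs}\varphi(s)\,ds.
\]
Young's convolution inequality and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:w}
|w|_r\le\frac{|\varphi|_r}{\lambda-r}+CB,\qquad w(0)\le B+C|\varphi|_r\le C(B+S).
\end{equation}
Multiply Lemma \ref{lem:comp}(ii) by $e^{-2rt}$ and integrate. Using Lemma \ref{lem:comp}(iii), \eqref{eq:N} and \eqref{eq:w}, we obtain
\begin{align}
\eta I+\int_0^Te^{-2rt}D\,dt
&\le e^{-2rT}\Xi(T)-\Xi(0)+(2r-\lambda)\int_0^Te^{-2rt}\Xi\,dt\label{eq:main}\\
&\le\kappa|N|_r|\varphi|_r+CB(B+S).\notag
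\end{align}
In case (a),
\[
\kappa|N|_r|\varphi|_r-\int_0^Te^{-2rt}D\,dt\le K\kappa|N|_r^2+\delta|\sqrt J|_r^2\le\frac{K\kappa+\delta}{2r}S^2 .
\]
In case (b), the same quantity equals
\[
\kappa\sqrt K\,|N|_r|\sqrt D|_r-|\sqrt D|_r^2\le\frac{K\kappa^2}4|N|_r^2\le\frac{K\kappa^2}{8r}S^2 .
\]
In both cases, $\eta I\le\eta'S^2+CB(B+S)$ for some $\eta'<\eta$. As $S\le\sqrt I+B$, it follows that $\sqrt I\le CB$ and $S\le CB$. Hence
\begin{equation}\label{eq:dich}
N(t)+\sqrt{J(t)}\le C\big(e^{rt}\|\upsilon-\upsilon'\|+Ge^{-r(T-t)}\big),\qquad t\le T.
\end{equation}
Taking $\upsilon=\upsilon'$ proves (i). Letting $T\to\infty$ for two infinite horizon solutions proves (ii).
\end{proof}

\begin{remark}\label{rem:half}
If $r=\lambda/2$ and $\upsilon=\upsilon'$, only the term $\Xi(T)\le GN(T)$ remains on the right of \eqref{eq:main}. In that case \eqref{eq:dich} holds without Assumption \ref{as:lip}. This recovers the rate of \cite{CTZ} for all $\delta<\eta\lambda$. It also gives uniqueness on every horizon: for a finite horizon $G=0$, and otherwise we let $T\to\infty$.
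\end{remark}

\section{Steering the planar model}\label{sec:steer}
From now on, $x=(x_1,x_2)\in\R^2$, $\partial_1=\partial/\partial x_1$ and $\cL^*\rho=\frac12\Delta\rho-\operatorname{div}(b^0\rho)$. The next lemma shows that finitely many moments of the uncontrolled coordinate can follow any small smooth curve. They play the role of flat outputs in the sense of \cite{FLMR}.

\begin{lemma}\label{lem:flat}
Let $n\ge1$. There are a function $q\in C_b^\infty(\R^2;\R^n)$ that depends only on $x_2$, and linear maps $(y,z)\mapsto\rho[y,z]$ and $(y,z,z')\mapsto j[y,z,z']$ from $\R^{2n}$ and $\R^{3n}$ into $C_c^\infty(\R^2)$, such that
\begin{gather}
\langle1,\rho[y,z]\rangle=0,\qquad\langle q,\rho[y,z]\rangle=y,\qquad\langle\cL q,\rho[y,z]\rangle=z,\label{eq:mom}\\
\rho[z,z']=\cL^*\rho[y,z]-\partial_1j[y,z,z'].\label{eq:cont}
\end{gather}
In particular, for a smooth curve $y(t)$, the functions $\rho_t=\rho[y,\dot y]$ and $j_t=j[y,\dot y,\ddot y]$ satisfy $\partial_t\rho=\cL^*\rho-\partial_1j$.
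\end{lemma}
\begin{proof}
Let $\Pi$ denote integration in $x_1$, and let $b_2$ be the second component of $b^0$. Then $\partial_1b_2>0$ on $(1,2)^2$. Take a probability density $\beta\in C_c^\infty((1,2))$ in the variable $x_1$. For $x_2\in(1,2)$ we have $\Pi(b_2\beta')=-\Pi(\beta\,\partial_1b_2)<0$, so we can define
\[
\beta_1=\frac{\beta'}{\Pi(b_2\beta')},\qquad\beta_0=\beta-\Pi(b_2\beta)\,\beta_1 .
\]
These functions satisfy $\Pi\beta_0=\Pi(b_2\beta_1)=1$ and $\Pi\beta_1=\Pi(b_2\beta_0)=0$.

Choose $Q\in C_c^\infty((1,2);\R^n)$ in the variable $x_2$, such that the components of $q=Q'$ are orthonormal in $L^2(\R)$. Put
\[
\rho[y,z]=(y\cdot q)\,\beta_0+\big(\tfrac12\,y\cdot q'-z\cdot Q\big)\beta_1 .
\]
For compactly supported $\rho$ we have $\Pi\cL^*\rho=\frac12(\Pi\rho)''-(\Pi(b_2\rho))'$. Therefore
\[
\Pi\rho[y,z]=y\cdot q,\qquad\Pi\cL^*\rho[y,z]=z\cdot q,
\]
which gives \eqref{eq:mom}. It also shows that $\cL^*\rho[y,z]-\rho[z,z']$ has zero integral on every horizontal line. Its primitive in $x_1$ is thus compactly supported, and we take this primitive as $j[y,z,z']$.
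\end{proof}

In the remaining sections, $H$ denotes the function $H(p)=\max_{|a|\le1}(ap-a^2/2)$. It equals $p^2/2$ for $|p|\le1$ and $|p|-1/2$ otherwise. The maximizer $a=H'(p)$ satisfies
\begin{equation}\label{eq:H}
ap-H(p)=\tfrac12a^2\le H(p),\qquad|p-a|\le H(p).
\end{equation}

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Construction of the games}
Fix $r\in(\lambda/2,\lambda)$ and put $\gamma=\lambda-r$. Apply Lemma \ref{lem:flat} with $n=1$, and let $\rho_*=\rho[1,\gamma]$ and $j_*=j[1,\gamma,\gamma^2]$. Then
\[
\gamma\rho_*=\cL^*\rho_*-\partial_1j_*,\qquad\langle q,\rho_*\rangle=1.
\]
For a constant $R$, define two functions in $C_b^\infty(\R^2)$ by
\[
g(x)=Rq(x)-\int_{-\infty}^{x_1}\frac{j_*}\pi(s,x_2)\,ds,\qquad\psi=(r-\cL)g.
\]
Since $\pi\,\partial_1g=-j_*$, integration by parts gives
\[
\langle\psi,\rho_*\rangle=(2r-\lambda)\langle g,\rho_*\rangle-\int\frac{j_*^2}\pi\,dx.
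\]
The quantity $\langle g,\rho_*\rangle$ is affine in $R$ with slope one. We choose $R$ so that $\langle\psi,\rho_*\rangle=1$, which forces $\langle g,\rho_*\rangle>0$. The functions $\rho_*$ and $j_*$ are polynomials in $\gamma\in(0,\lambda/2)$ with coefficients in $C_c^\infty$. Hence $|R|$ and $\|\psi\|_\infty$ are at most $C/(2r-\lambda)$, with $C$ depending only on $\lambda$.

The two games use the kernels
\[
k(x,x')=q(x)\psi(x')-\psi(x)q(x')+q(x)q(x')\qquad\text{and}\qquad k(x,x')=\psi(x)\psi(x').
\]
For both kernels and every finite signed measure $\nu$,
\begin{equation}\label{eq:k}
\iint k\,d\nu\,d\nu\ge0,\qquad\int k(x,\cdot)\rho_*(x)\,dx=\psi .
\end{equation}
For a small $\eps>0$, to be fixed below, the rewards are
\[
f(x,p)=-\langle k(x,\cdot),p-\pi\rangle,\qquad\ell(x,a)=-\tfrac12a^2+\eps\big(\cL g+a\,\partial_1g-\lambda g\big)(x).
\]
Both games are monotone, with $m=L=1$ and $K=\|k\|_\infty$. The second has the potential $-\frac12\langle\psi,p-\pi\rangle^2$. This gives parts (i) and (ii) of Theorem \ref{thm:lower}. The coupling is setwise continuous, so each game has a unique solution on every horizon.

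We start the games from $\pi$. By It\^o's formula, for every control,
\begin{equation}\label{eq:shape}
\E^\alpha\Big[\int_0^Te^{-\lambda t}\ell(X_t,\alpha_t)\,dt\Big]
=\E^\alpha\Big[\eps e^{-\lambda T}g(X_T)-\frac12\int_0^Te^{-\lambda t}\alpha_t^2\,dt\Big]-\eps\langle g,\pi\rangle .
\end{equation}
Since $f(\cdot,\pi)=0$, letting $T\to\infty$ shows that $\alpha=0$ solves the infinite horizon game. Thus $\pi$ is an invariant solution.

\subsection{The finite horizon solution}
Fix $T$, and put $\nu_t=\mu_t^T-\pi$ and $F_t=-f(\cdot,\mu_t^T)$. The function $F$ is bounded and Lipschitz in $(t,x)$, and $H$ is Lipschitz. By classical parabolic theory \cite[Chapter V]{LSU}, the equation
\begin{equation}\label{eq:hjb}
(\partial_t+\cL-\lambda)u+H(\partial_1u)=F,\qquad u_T=\eps g,
\end{equation}
has a solution in $C_b^{1,2}([0,T]\times\R^2)$. By \eqref{eq:shape} and verification, the optimal control is $a_t(X_t)$, where $a=H'(\partial_1u)$.

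For $v\in C_b^{1,2}$, It\^o's formula under this control and under the zero control gives
\begin{equation}\label{eq:nu}
\frac d{dt}\langle v_t,\nu_t\rangle=\langle(\partial_t+\cL)v_t,\nu_t\rangle+\langle a_t\,\partial_1v_t,\mu_t^T\rangle .
\end{equation}
Define
\[
E(t)=\langle H(\partial_1u_t),\pi\rangle+\tfrac12\langle a_t^2,\mu_t^T\rangle,\qquad I(t)=\frac12\int_0^t\langle a_s^2,\mu_s^T\rangle\,ds.
\]
Girsanov's theorem gives $\mathcal H(\mu_t^T,\pi)\le I(t)$, and hence $\|\nu_t\|^2\le2I(t)$.

\begin{lemma}\label{lem:energy}
We have $\langle g,\nu_T\rangle\ge0$ and $\sup_{t\le T}\|\nu_t\|\le2\eps\|g\|_\infty$. Moreover,
\[
\int_0^Te^{-\lambda t}\big(E(t)+I(t)\big)\,dt\le C_1\eps^2e^{-\lambda T},\qquad C_1=2(1+\lambda^{-1})\|g\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal E=\int_0^Te^{-\lambda t}E(t)\,dt$. Apply \eqref{eq:nu} to $v=u$. By \eqref{eq:hjb}, \eqref{eq:H} and \eqref{eq:k},
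\[
\frac d{dt}\big(e^{-\lambda t}\langle u_t,\nu_t\rangle\big)=e^{-\lambda t}\big(\langle F_t,\nu_t\rangle+E(t)\big)\ge e^{-\lambda t}E(t).
\]
Since $\nu_0=0$, we get $0\le\mathcal E\le\eps e^{-\lambda T}\langle g,\nu_T\rangle$. Also $\dot I\le E$, so
\[
e^{-\lambda T}I(T)+\lambda\int_0^Te^{-\lambda t}I(t)\,dt\le\mathcal E .
\]
Consequently $\mathcal E\le\eps\|g\|_\infty e^{-\lambda T/2}\sqrt{2\mathcal E}$, that is, $\mathcal E\le2\eps^2\|g\|_\infty^2e^{-\lambda T}$. The remaining claims follow from this bound and the last display.
\end{proof}

\subsection{Pairing with the growing mode}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
It remains to prove the lower bound in (iii). Let $c_*=\|\rho_*/\pi\|_\infty+2\|j_*/\pi\|_\infty$, and fix any $\eps>0$ such that
\begin{equation}\label{eq:eps}
c_*C_1\eps\le\tfrac12\langle g,\rho_*\rangle .
\end{equation}
Given $t_0>0$, choose a smooth function $y$ that vanishes near $0$ and equals $e^{\gamma t}$ for $t\ge t_0$. Let $\rho_t$ and $j_t$ be as in Lemma \ref{lem:flat}, and put
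\[
v_t(x)=R\,y(t)q(x)-\int_{-\infty}^{x_1}\frac{j_t}\pi(s,x_2)\,ds .
\]
Then $\pi\,\partial_1v_t=-j_t$, and $(\rho_t,j_t,v_t)=e^{\gamma t}(\rho_*,j_*,g)$ for $t\ge t_0$. For $T>t_0$, consider
\[
\omega(t)=e^{-\lambda t}\big(\langle u_t,\rho_t\rangle+\langle v_t,\nu_t\rangle\big).
\]
We have $\omega(0)=0$, while Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:omegaT}
\omega(T)=e^{-rT}\big(\eps\langle g,\rho_*\rangle+\langle g,\nu_T\rangle\big)\ge\eps\langle g,\rho_*\rangle e^{-rT}.
\end{equation}

We now differentiate $\omega$. By \eqref{eq:hjb}, Lemma \ref{lem:flat} and \eqref{eq:nu},
\begin{align*}
\Big(\frac d{dt}-\lambda\Big)\langle u_t,\rho_t\rangle&=\langle F_t-H(\partial_1u_t),\rho_t\rangle+\langle\partial_1u_t,j_t\rangle,\\
\Big(\frac d{dt}-\lambda\Big)\langle v_t,\nu_t\rangle&=\langle(\partial_t+\cL-\lambda)v_t,\nu_t\rangle-\langle a_t,j_t\rangle+\langle a_t\,\partial_1v_t,\nu_t\rangle .
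\end{align*}
Thus $e^{\lambda t}\dot\omega=\langle\zeta_t,\nu_t\rangle+\mathcal R_t$, where
\begin{align*}
\zeta_t&=\int k(x,\cdot)\rho_t(x)\,dx+(\partial_t+\cL-\lambda)v_t,\\
\mathcal R_t&=-\langle H(\partial_1u_t),\rho_t\rangle+\langle\partial_1u_t-a_t,j_t\rangle+\langle a_t\,\partial_1v_t,\nu_t\rangle .
\end{align*}
For $t\ge t_0$, \eqref{eq:k} gives $\zeta_t=e^{\gamma t}(\psi+(\cL-r)g)=0$. On $[0,t_0]$, the function $\zeta$ is bounded and does not depend on $T$.

To bound the remainder, let $p=d\mu_t^T/d\pi$. We have
\[
|a_t|\,|p-1|\le\tfrac12a_t^2(p+1)+(\sqrt p-1)^2,\qquad\langle(\sqrt p-1)^2,\pi\rangle\le\mathcal H(\mu_t^T,\pi)\le I(t).
\]
Together with \eqref{eq:H}, this gives $\langle|a_t|,|\nu_t|\rangle\le E(t)+I(t)$, and then
\[
|\mathcal R_t|\le\big(\|\rho_t/\pi\|_\infty+2\|j_t/\pi\|_\infty\big)\big(E(t)+I(t)\big).
\]
The first factor is at most $c_*e^{\gamma T}$ on $[t_0,T]$. Since $\gamma>0$, the same bound holds on $[0,t_0]$ once $T$ is large. For such $T$, Lemma \ref{lem:energy} yields
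\[
\int_0^Te^{-\lambda t}|\mathcal R_t|\,dt\le c_*C_1\eps^2e^{-rT}.
\]
Combining this with \eqref{eq:eps} and \eqref{eq:omegaT}, we find
\[
\int_0^{t_0}e^{-\lambda t}\langle\zeta_t,\nu_t\rangle\,dt\ge\frac\eps2\langle g,\rho_*\rangle e^{-rT}.
\]
The left side is at most $t_0\|\zeta\|_\infty\sup_{t\le t_0}\|\nu_t\|$, which completes the proof.
\end{proof}

\subsection{The worst case exponent}
\begin{proof}[Proof of Corollary \ref{cor:order}]
Let $\eta=1$, $\delta=0$ and $r\in[\lambda/2,3\lambda/4]$. Condition (a) of Theorem \ref{thm:upper} holds if $K(2r-\lambda)<\lambda^2/4$. For potential games, condition (b) holds if $K(2r-\lambda)^2<\lambda^3/4$. This bounds $r^*$ and $r^*_{\rm pot}$ from below.

For the other inequalities, apply Theorem \ref{thm:lower} with $2r-\lambda=C_\lambda/K$ and with $2r-\lambda=\sqrt{C_\lambda/K}$ respectively. Both choices give $r<\lambda$ when $K$ is large.
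\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:end}]
Take $r_i\downarrow\lambda/2$, $i\ge1$, and let $g_i,\psi_i,\eps_i,\ell_i$ be the data of the corresponding potential games. Condition \eqref{eq:eps} allows us to decrease $\eps_i$ until
\[
|\ell_i|\le1,\qquad2\eps_i\|g_i\|_\infty\|\psi_i\|_\infty^2\le1.
\]
Add to the planar model a third coordinate with unit volatility and no drift. Let its initial value be independent of the first two coordinates and equal to $i$ with probability $2^{-i}$. For a path $x$, let $\mathbf 1_i(x)$ indicate that the third coordinate starts at $i$. Let $\tau_i$ be the truncation at the levels $\pm1/\|\psi_i\|_\infty$. With $\psi_i$ and $\ell_i$ acting on the first two coordinates, define
\begin{align*}
s_i(t,\mu)&=2^i\int\mathbf 1_i(x)\psi_i(x_t)\,\mu(dx)-\langle\psi_i,\pi\rangle,\\
f(t,x,\mu)&=-\sum_i\mathbf 1_i(x)\,\psi_i(x_t)\,\tau_i(s_i(t,\mu)).
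\end{align*}
Let $\ell=\ell_i$ on $\{\mathbf 1_i=1\}$, and $\ell=-a^2/2$ on the remaining paths. The rewards are bounded. The game is monotone because each $\tau_i$ is nondecreasing.

On any horizon, let the players of type $i$ follow the solution of the $i$th planar game. Then $|s_i|\le2\eps_i\|g_i\|_\infty\|\psi_i\|_\infty$ by Lemma \ref{lem:energy}, so no truncation is active. By verification, we obtain a solution of the new game. Theorem \ref{thm:lower} now gives
\[
\liminf_{T\to\infty}\frac1T\log\|\mu^T-\mu\|_t\ge-r_i\qquad\text{for every }i.
\]
Remark \ref{rem:half} gives uniqueness and the matching upper bound.
\end{proof}

\section{The equilibrium dynamics}\label{sec:flows}

\subsection{Adapted coordinates}
We first turn the asymptotic condition on $\chi$ into a pointwise one. The following is a variant of the usual construction of a Lyapunov metric.

\begin{lemma}\label{lem:adapt}
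Let $\gamma>\chi$. After a bi-Lipschitz conjugacy of $(\Lambda,\phi)$, which may increase $n$ and keeps $V$ smooth, we have
\begin{equation}\label{eq:oneside}
(V(y)-V(y'))\cdot(y-y')\le\gamma|y-y'|^2\qquad\text{for }y,y'\in\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $V$ has compact support. Choose $S>0$ such that $e^{-2\gamma S}\operatorname{Lip}(\phi_S|_\Lambda)^2\le1/2$. For $y,y'\in\Lambda$, let
\[
\varrho(s)=e^{-2\gamma s}|\phi_s(y)-\phi_s(y')|^2 .
\]
On $[0,S]$ we have $|\varrho''|\le C|y-y'|^2$, with $C$ independent of $y,y'$. Let $s_i=iS/p$ for $0\le i<p$. If the integer $p$ is large enough, then for all $y,y'\in\Lambda$,
\[
\frac Sp\sum_i\varrho'(s_i)\le\varrho(S)-\varrho(0)+\frac{CS^2}p|y-y'|^2\le0.
\]
Define $\iota(y)=(e^{-\gamma s_i}\phi_{s_i}(y))_{0\le i<p}\in\R^{np}$. Its first block is the identity, so it is bi-Lipschitz on $\Lambda$. It maps orbits of $V$ to orbits of the smooth field $(y^0,\dots,y^{p-1})\mapsto D\iota(y^0)V(y^0)$. Finally,
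\[
\frac d{dt}\Big|_{t=0}|\iota(\phi_t(y))-\iota(\phi_t(y'))|^2=\sum_i\big(\varrho'(s_i)+2\gamma\varrho(s_i)\big)\le2\gamma|\iota(y)-\iota(y')|^2 .\qedhere
\]
\end{proof}

\subsection{Realization of a flow}
\begin{proof}[Proof of Theorem \ref{thm:flows}]
Clearly (iii) implies (i). If (i) holds, apply Theorem \ref{thm:upper}(ii) with some $r<\lambda/2$. Since $y\mapsto\pi^y$ is bi-Lipschitz, we get $\operatorname{Lip}(\phi_t|_\Lambda)\le Ce^{rt}$, which gives (ii).

Now assume (ii). By Lemma \ref{lem:adapt}, we may suppose that \eqref{eq:oneside} holds with some $\gamma<\lambda/2$. Let $O$ be an open ball containing $\Lambda$, and write $\partial_V=V(y)\cdot\nabla_y$.

\emph{Step 1: laws and controls.} Using Lemma \ref{lem:flat}, define for $y\in O$
\[
\pi^y=\pi+\eps\rho[y,V(y)],\qquad a^y=\frac{\eps\,j[y,V(y),\partial_VV(y)]}{\pi^y}.
\]
Fix $\eps>0$ so small that $\pi^y\ge\pi/2$ and $|a^y|\le1$ for all $y\in O$. Each $\pi^y$ is a probability density. By \eqref{eq:cont} and \eqref{eq:mom},
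\begin{gather}
\partial_V\pi^y=\cL^*\pi^y-\partial_1(a^y\pi^y),\label{eq:fp}\\
\langle q,\pi^{y'}-\pi^y\rangle=\eps(y'-y),\qquad\langle\cL q,\pi^{y'}-\pi^y\rangle=\eps(V(y')-V(y)).\label{eq:mom2}
\end{gather}
In particular, $y\mapsto\pi^y$ is bi-Lipschitz on $\Lambda$.

\emph{Step 2: value functions.} Let $w^y(x)=\int_{-\infty}^{x_1}a^y(s,x_2)\,ds$. For a constant $R>0$, put
\[
u_0^y=w^y-\frac1\eps\sum_{k=1}^n\langle w^y,\partial_{y_k}\pi^y\rangle\,q_k,\qquad u^y=u_0^y-\frac R\eps\,y\cdot q .
\]
Since $q$ depends only on $x_2$, we have $\partial_1u^y=\partial_1u_0^y=a^y$ for every $R$. By \eqref{eq:mom2},
\begin{equation}\label{eq:orth}
\langle u_0^y,\partial_{y_k}\pi^y\rangle=0\qquad\text{for all }k\text{ and all }y\in O.
\end{equation}
We define the running cost $F^y$ through the Hamilton--Jacobi--Bellman equation,
\begin{equation}\label{eq:F}
F^y=(\partial_V+\cL-\lambda)u^y+\tfrac12(a^y)^2=F_0^y+RF_1^y,
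\end{equation}
where
\[
F_0^y=(\partial_V+\cL-\lambda)u_0^y+\tfrac12(a^y)^2,\qquad F_1^y=\frac1\eps\big((\lambda y-V(y))\cdot q-y\cdot\cL q\big).
\]
To obtain strict monotonicity later, we also put $F_2^y=\mathsf g*\pi^y$, where $\mathsf g(x)=e^{-|x|^2}$.

\emph{Step 3: convexity along the family.} Define
\[
\Phi_0(y)=-\tfrac12\langle(a^y)^2,\pi^y\rangle,\qquad\Phi_1(y)=\tfrac\lambda2|y|^2-y\cdot V(y),\qquad\Phi_2(y)=\tfrac12\langle\mathsf g*\pi^y,\pi^y\rangle,
\]
and for $i=0,1,2$ let
\[
B_i(y,y')=\Phi_i(y')-\Phi_i(y)-\langle F_i^y,\pi^{y'}-\pi^y\rangle .
\]
None of these functions depends on $R$. By \eqref{eq:mom2} and \eqref{eq:oneside}, for $y,y'\in\Lambda$,
\[
B_1(y,y')=\frac\lambda2|y'-y|^2-(y'-y)\cdot(V(y')-V(y))\ge\Big(\frac\lambda2-\gamma\Big)|y'-y|^2 .
\]

We claim that $\partial_{y_k}\Phi_0=\langle F_0^y,\partial_{y_k}\pi^y\rangle$. Apply $\partial_V$ to \eqref{eq:orth}. The commutator of $\partial_V$ and $\partial_{y_k}$ is a linear combination of the $\partial_{y_l}$, so a second use of \eqref{eq:orth} gives
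\[
\langle\partial_Vu_0^y,\partial_{y_k}\pi^y\rangle=-\langle u_0^y,\partial_{y_k}\partial_V\pi^y\rangle .
\]
By \eqref{eq:orth}, \eqref{eq:fp} and integration by parts against compactly supported functions,
\begin{align*}
\langle F_0^y,\partial_{y_k}\pi^y\rangle
&=\big\langle u_0^y,\partial_{y_k}(\cL^*\pi^y-\partial_V\pi^y)\big\rangle+\tfrac12\langle(a^y)^2,\partial_{y_k}\pi^y\rangle\\
&=-\big\langle a^y,\partial_{y_k}(a^y\pi^y)\big\rangle+\tfrac12\langle(a^y)^2,\partial_{y_k}\pi^y\rangle=\partial_{y_k}\Phi_0(y).
\end{align*}
This proves the claim. Hence $B_0(y,\cdot)$ vanishes at $y$ together with its gradient, and the same is clearly true of $B_2(y,\cdot)$. Taylor's formula on the convex hull of $\Lambda$ gives $|B_0|+|B_2|\le C|y'-y|^2$ on $\Lambda\times\Lambda$.

Put $\Phi=\Phi_0+R\Phi_1-\Phi_2$ and $\widetilde F^y=F^y-F_2^y$. We can now fix $R$ so large that
\begin{equation}\label{eq:breg}
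\Phi(y')-\Phi(y)-\langle\widetilde F^y,\pi^{y'}-\pi^y\rangle\ge|y'-y|^2\qquad\text{for }y,y'\in\Lambda .
\end{equation}

\emph{Step 4: extension to all laws.} Let $\mathbb H$ be the Sobolev space $H^s(\R^n)$ in the variable $y$, with $s>n/2+1$ and inner product $(\cdot,\cdot)$. Evaluation at $y$ is represented by an element $c_y\in\mathbb H$. By Sobolev embedding, $y\mapsto c_y$ is Lipschitz.

Take $\vartheta\in C_c^\infty(O)$ equal to $1$ on $\Lambda$, and let $\Psi(x)\in\mathbb H$ be the function $y\mapsto\vartheta(y)\widetilde F^y(x)$. All derivatives of $\vartheta(y)\widetilde F^y(x)$ in $(x,y)$ are bounded, so $\Psi\in C_b^\infty(\R^2;\mathbb H)$. For $y\in\Lambda$, we have $\widetilde F^y(x)=(c_y,\Psi(x))$.

With $\xi_y=\int\Psi\,d\pi^y$, inequality \eqref{eq:breg} implies the hypothesis of Lemma \ref{lem:ext}. We obtain a convex function $U$ on $\mathbb H$, with Lipschitz gradient, such that $\nabla U(\xi_y)=c_y$ for $y\in\Lambda$. For $p\in\mathcal P(\R^2)$, define
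\[
f(x,p)=-\Big(\nabla U\Big(\int\Psi\,dp\Big),\Psi(x)\Big)-(\mathsf g*p)(x).
\]
This coupling is bounded and $C_b^\infty$ in $x$. It is Lipschitz in $p$ for the bounded Lipschitz metric, uniformly in $x$, and hence satisfies Assumption \ref{as:lip}. It has the potential $-U(\int\Psi\,dp)-\frac12\langle\mathsf g*p,p\rangle$. It is strictly monotone, because $U$ is convex and $\mathsf g$ has a positive Fourier transform. Finally, $f(\cdot,\pi^y)=-F^y$ for $y\in\Lambda$.

\emph{Step 5: verification.} Fix $y\in\Lambda$, and let $u_t=u^{\phi_t(y)}$, $a_t=a^{\phi_t(y)}$ and $p_t=\pi^{\phi_t(y)}$. The function $u$ is bounded with bounded derivatives, and $\partial_1u=a$ takes values in $[-1,1]$. By \eqref{eq:F},
\[
(\partial_t+\cL-\lambda)u+H(\partial_1u)+f(\cdot,p_t)=0.
\]
It\^o's formula shows that $a_t(X_t)$ is optimal against the flow $(p_t)$. By \eqref{eq:fp}, $(p_t)$ solves the Fokker--Planck equation of this feedback. The drift is in $C_b^\infty$, so testing against solutions of the backward Kolmogorov equation shows that $p_t$ is the law of $X_t$. We have found a solution with marginals $\pi^{\phi_t(y)}$, which proves (iii).
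\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cycles}]
For (i), take $V=0$ on $\Lambda=[0,1]$. For (ii), take a rotation of the unit circle with the prescribed period. In both cases $\chi=0$.

For (iii), take a smooth flow with positive entropy on a compact manifold embedded in some $\R^n$, such as the geodesic flow of a closed hyperbolic surface. Its expansion rate is finite. Multiplying $V$ by a small positive constant brings this rate below $\lambda/2$ and keeps the entropy positive.
\end{proof}

\appendix
\section{Two facts from convex analysis}
The first is a version of the Baillon--Haddad theorem \cite{BH} for laws.

\begin{lemma}\label{lem:coco}
Let $f$ be a monotone potential coupling that satisfies Assumption \ref{as:lip}. Fix $t,\mu,\mu'$ and put $\Delta f=f(t,\cdot,\mu)-f(t,\cdot,\mu')$. Then, for all paths $x,x'$,
\[
|\Delta f(x)-\Delta f(x')|^2\le-4K\langle\Delta f,\mu-\mu'\rangle .
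\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be the convex hull of $\mu,\mu',\delta_x,\delta_{x'}$, which is finite dimensional. On its relative interior, $-P(t,\cdot)$ is continuously differentiable, with differential $\nu\mapsto-\langle f(t,\cdot,p),\nu\rangle$ at $p$.

Take $p,p'$ in the relative interior, and mollify this function near the segment $[p,p']$ within the affine hull of $\Sigma$. The Hessian $\mathsf B$ of the mollified function is symmetric and satisfies $0\le\mathsf B(\nu,\nu)\le K\|\nu\|^2$. By the Cauchy--Schwarz inequality,
\[
\mathsf B(p-p',\delta_x-\delta_{x'})^2\le4K\,\mathsf B(p-p',p-p').
\]
Integrate along the segment, apply Jensen's inequality and remove the mollification. This proves the claim for $p,p'$. It extends to $\mu,\mu'$ by continuity.
\end{proof}

The second is the convex interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG} and of Azagra and Mudarra \cite{AM}. We include the short proof by duality.

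\begin{lemma}\label{lem:ext}
Let $\mathbb H$ be a Hilbert space and let $(\xi_y,c_y,\Phi(y))_{y\in\Lambda}$ be a bounded family in $\mathbb H\times\mathbb H\times\R$. Suppose that, for some $\tau>0$ and all $y,y'\in\Lambda$,
\[
\Phi(y')-\Phi(y)-(c_y,\xi_{y'}-\xi_y)\ge\frac\tau2\|c_y-c_{y'}\|_{\mathbb H}^2 .
\]
Then there is a convex function $U$ on $\mathbb H$, with Lipschitz gradient, such that $\nabla U(\xi_y)=c_y$ for all $y\in\Lambda$.
\end{lemma}
\begin{proof}
The function
\[
\Upsilon(c)=\sup_{y'\in\Lambda}\Big\{(c,\xi_{y'})-\Phi(y')+\frac\tau2\|c-c_{y'}\|_{\mathbb H}^2\Big\}
\]
is finite, lower semicontinuous and $\tau$-strongly convex. By hypothesis, at $c=c_y$ the supremum is attained at $y'=y$. Hence $\xi_y\in\partial\Upsilon(c_y)$. The convex conjugate $U=\Upsilon^*$ is therefore differentiable with a $\tau^{-1}$-Lipschitz gradient, and $\nabla U(\xi_y)=c_y$.
\end{proof}

\end{document}
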